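# The Exact Minimax Learning Curve of Classification from Triplet Comparison Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary classifier can be trained from triplet comparisons without any labels. However, the estimation error bound of Cui et al. (2019) diverges as the class prior approaches $1/2$. In this paper, we determine the best guarantee that holds for *all* distributions on a finite domain, including its constant. Suppose that there are $d$ points and $n$ triplets, with $n/d\to\alpha$, and that the learner knows the distribution of unlabeled instances. We prove that the minimax excess risk, up to exchanging the classes, converges to
$$\tfrac12\min\{1,(2\alpha)^{-1/4}\}$$
for *every* $\alpha>0$. A learner that sees only the triplets loses a factor of at most $1+1/(4\sqrt\alpha)$. Furthermore, no yes/no comparison question on any number of independent instances has a better curve. Exactly four questions attain it, and the triplet comparison is one of them.

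## 1 Introduction

Comparisons are often easier to collect than class labels. In the model of Cui et al. (2019), a user sees three independent instances and reports whether the first is more similar to the third than to the second. Cui et al. derived an unbiased risk estimator from these answers and proved an estimation error bound of order $n^{-1/2}$. Its coefficient is unbounded near the balanced class prior, so it gives no distribution-free guarantee.

One may try to improve this result with a better learner or with a better question for the user. We find the limit of both. We work on a domain of $d$ points with an arbitrary joint distribution of instances and labels. For *labeled* data, Kontorovich and Pinelis (2019) showed that the minimax excess risk in this setting is asymptotic to $0.16997\ldots\sqrt{d/n}$ as $n/d\to\infty$.

**Contributions:** We show that the minimax curve for triplets has a closed form at every ratio $n/d$. For each fixed $\epsilon\in(0,1/2)$, a learner that knows the instance distribution needs $(1+o(1))\,d/(32\epsilon^4)$ triplets to guarantee excess risk $\epsilon$, and this many suffice. The hardest distribution has just enough label noise to make the decision boundary undetectable. The main work is to prove that no choice of masses, noise levels and class prior is harder. Our results are as follows.

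- We prove a finite-sample lower bound for every learner and every yes/no comparison question.
- We match it for triplets, and match it up to a factor $1+1/(4\sqrt\alpha)$ using triplets alone.
- We identify all questions that attain the optimal curve.

## 2 Related Work

Classification from triplets has been extended to multiple classes through likelihood methods (Zhang et al., 2020) and unbiased estimators (Wei et al., 2023). The closest learning guarantee is due to Bao et al. (2022). They learn a decision boundary from same/different pairs at rate $O(n^{-1/4})$ for any class prior, and we use their error measure. Their result bounds the order from above. To our knowledge, the minimax constant was not known for pairs or triplets, even as $n/d\to\infty$.

Our hard distribution is a labeled block model at its Kesten–Stigum threshold. Such thresholds are known for graphs (Lelarge et al., 2015) and certain hypergraphs (Gu and Polyanskiy, 2023). The lower bound uses the second moment method as in Banks et al. (2016).

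The upper bound builds on Saade et al. (2016), who propagate a few known labels by linear non-backtracking messages and track two moments in a symmetric two-cluster model. In contrast, we have no known labels and must handle every distribution. The new ingredient is an inequality for the message recursion that needs no symmetry (Lemma 3). A Gaussian analogue is the overlap formula of Benaych-Georges and Nadakuditi (2011), by which the error of the optimally scaled top eigenvector peaks at the detection threshold.

Finally, Lemma 1 is a special case of the known classification of Boolean functions of degree two (Camion et al., 1991). We include a short proof.

## 3 Learning a Classifier from Comparison Questions

In this section, we first define the error measure and the data. We then construct the learner.

### 3.1 Preliminary

Let $\mathcal X=\{1,\dots,d\}$. A distribution on $\mathcal X\times\{\pm1\}$ is specified by its marginal $\mu$ and by $m(x)\triangleq\mathbb E[y\mid x]$. Inner products and norms are taken under $\mu$, and $\|\cdot\|$ is the $L^2$ norm. The class priors satisfy $\pi_+-\pi_-=\Delta\triangleq\langle m,1\rangle$.

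A classifier $f:\mathcal X\to\{\pm1\}$ has zero-one risk $R(f)=(1-\langle f,m\rangle)/2$. Comparisons cannot distinguish $m$ from $-m$, so we use
$$\mathcal E(f)\triangleq\min\{R(f),R(-f)\}-\min_{f'}R(f')=\tfrac12\big(\|m\|_1-|\langle f,m\rangle|\big)\le\tfrac12 .$$
Similarly, let $\operatorname{dist}(h,m)\triangleq\min\{\|h-m\|,\|h+m\|\}$. We write $\operatorname{clip}$ for truncation to $[-1,1]$.

### 3.2 Generation Process of Comparison Data

A *comparison question* is a function $\varphi:\{\pm1\}^k\to\{0,1\}$, $k\ge2$, that depends on all its arguments and satisfies $\varphi(-y)=\varphi(y)$. To generate an observation, we draw $k$ independent pairs $(x_i,y_i)$ and reveal $x_1,\dots,x_k$ and $\varphi(y)$. The $n$ observations are independent. Cui et al. study $\varphi(y)=\mathbf 1[y_1=y_3\ne y_2]$.

Let $\mathcal E^*_\varphi(n,d)$ be the infimum of $\sup_{\mu,m}\mathbb E\,\mathcal E(\hat f)$ over randomized learners that receive the observations and $\mu$. This models free access to unlabeled data. Let $\mathcal E^\circ_\varphi(n,d)\ge\mathcal E^*_\varphi(n,d)$ be the same quantity for learners that receive only the observations.

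With $p\triangleq2^{-k}\sum_y\varphi(y)$, expand the standardized answer as
$$G(y)\triangleq\frac{\varphi(y)-p}{\sqrt{p(1-p)}}=\sum_{I\subseteq\{1,\dots,k\}}c_I\prod_{i\in I}y_i .$$
Only nonempty sets of even size occur, and $\sum_Ic_I^2=1$. The observed value $g=G(y)$ satisfies
$$\mathbb E[g\mid x_1,\dots,x_k]=G(m(x_1),\dots,m(x_k)).\tag{1}$$
Let $W\triangleq\sum_{|I|=2}c_I^2$, and call the question *quadratic* if $W=1$.

**Lemma 1.** *Up to reordering the instances and exchanging the two answers, the quadratic questions are the following four.*

| Name | Question | $G(y)$ | $\tau$ |
|---|---|---|---|
| Pair | Is $y_1=y_2$? | $y_1y_2$ | $0$ |
| Triplet | Is $y_1=y_3\ne y_2$? | $(y_1y_3-y_1y_2-y_2y_3)/\sqrt3$ | $-1/3$ |
| Unanimity | Is $y_1=y_2=y_3$? | $(y_1y_2+y_1y_3+y_2y_3)/\sqrt3$ | $1$ |
| Quadruple | Does $y_1,y_2,y_3,y_4$ change sign at most once? | $(y_1y_2+y_2y_3+y_3y_4-y_1y_4)/2$ | $0$ |

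Appendix A contains the proof. The constant $\tau$ is used below.

### 3.3 Message Passing Estimator for Comparison Data

Fix a quadratic question and $\beta>0$. We first work on a random tree that approximates the neighborhood of a point among $\beta d$ observations.

The root carries a point drawn from $\mu$. A node carrying $j$ has $K\sim\mathrm{Poisson}(k\beta d\mu_j)$ observations attached to it. In each of them, $j$ takes a uniformly random position. The other positions hold independent draws from $\mu$, which become children of the node. Answers are generated with fresh labels.

Call $j$ *heavy* if $\mu_j>(\log d)^2/d$, and *light* otherwise. Each node has a *type* $T$, which determines a *size* $t$.

- Each heavy point $j$ is a type by itself, with $t=\beta d\mu_j$.
- If $\mu$ is known, the light points are divided into groups on which $\mu$ is constant. The type is the group, and $t=\beta d\mu_j$. In this case we set $u\triangleq0$.
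- If $\mu$ is unknown, the type of a light node is its count $K$, and $t=K/k$. In this case we set $u\triangleq1/k$.

A Poisson variable satisfies $\mathbb E[1/(K+1)]\le1/\mathbb EK$. Hence, in both cases, the root satisfies
$$\mathbb E\frac1{t+u}\le\sum_{j:\mu_j>0}\frac{\mu_j}{\beta d\mu_j}\le\frac1\beta .\tag{2}$$

A *message* is a real function of a node and its subtree. Let $H$ be the message of the root, and let $M$ be the value of $m$ at the root. We call $H$ *calibrated* if
$$\mathbb EH=\Delta,\qquad \mathbb E[MH]=\mathbb EH^2\triangleq q .$$
In that case $\Delta^2\le q\le1$. To update the message, compute $H$ at every child and form
$$S\triangleq\sum_{\text{attached observations}}g\sum_{l\ne i}c_{\{i,l\}}H_l .$$
Here $i$ is the position of the node, and $H_l$ is the message of the child in position $l$. The new message $H'\triangleq a_T+b_TS$ is the least squares predictor of $M$ within each type. It is calibrated because it is the orthogonal projection of $M$ onto a space containing the constants.

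**Lemma 2.** *Let $H$ be calibrated, $s\triangleq\mathbb E[MH^2]$ and $A\triangleq2(q+\tau\Delta^2)$. Given the point and type of the root, $S$ has mean $t(AM+B)$ for a constant $B$. Its variance is at most $tV(M)$, with equality when $\mu$ is known. Here $V\equiv A$ for $k=2,4$, and*
$$V(z)=A+\tfrac43\big[q^2+\tau(sz+3q\Delta z+s\Delta)\big]\quad\text{for }k=3 .$$
*Moreover, $A/3\le V(M)\le3A$.*

The calculation is in Appendix B. The next lemma says that $A$ grows geometrically as long as the squared error is too large.

**Lemma 3.** *Let $H$ be calibrated with $q>0$. Let $D'\triangleq\mathbb E(M-H')^2$, and let $A'$ be the value of $A$ for $H'$. For every $\eta>0$,*
$$2\beta D'^2-2uD'\ge1+\eta\quad\Longrightarrow\quad A'\ge(1+\eta)A .$$

We prove this in Appendix C. Since $A\le4$, the growth must stop, and at that step the squared error is small.

The recursion needs an informative initial message and the coefficients $a_T,b_T$, all of which depend on $m$. However, they can be described by an arbitrarily small fraction of $d$ bits. The learner tries every description and selects one on held-out observations. For triplets, the selection uses the identity
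$$\langle h,m\rangle^2=\mathbb E\big[(1-4\varphi(y))\,h(x_1)h(x_2)\big],$$
which holds at every class prior. Finally, the selected function is rounded at random.

**Lemma 4.** *Let $h:\mathcal X\to\mathbb R$ and $b>0$. If $f$ is a random classifier with $\mathbb Ef(x)=\operatorname{clip}(h(x)/b)$, then*
$$\mathbb E\,\mathcal E(f)\le\frac b4+\frac{\operatorname{dist}(h,m)^2}{4b}.$$

Appendix D contains the proof.

## 4 Minimax Error Bounds

We begin with the lower bound, which holds at every sample size.

**Theorem 1.** *Consider any comparison question. Let $d$ be even, and let $\kappa\in(0,1]$ satisfy*
$$\lambda\triangleq\frac{2n(d+2)}{d^2}\big(W\kappa^4+(1-W)\kappa^8\big)<1 .$$
*For uniform $\mu$ and any learner, there is $m\in\{\pm\kappa\}^d$ with $\Delta=0$ such that*
$$\mathbb E\,\mathcal E(\hat f)\ge\frac\kappa2\left[1-\left(\frac8{(1-\lambda)^2d}\right)^{1/4}\right].$$

We prove this in Appendix E. By placing the distribution on a shattered set, the bound also applies to every model of VC dimension at least $d$.

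**Theorem 2.** *Fix a quadratic question and $\gamma>0$, and let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. There is an estimator $\hat h$ such that*
$$\limsup\ \sup_{\mu,m}\ \mathbb E\operatorname{dist}(\hat h,m)^2\le\frac1{\sqrt{2\alpha}}+\frac u\alpha+\gamma,$$
*where $u=0$ if $\mu$ is known and $u=1/k$ otherwise.*

Appendix F contains the proof. Combining the two bounds gives our main result. Let
$$\Psi(\alpha)\triangleq\tfrac12\min\{1,(2\alpha)^{-1/4}\}.$$

**Theorem 3.** *Let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.*

1. *For each of the four quadratic questions, $\mathcal E^*_\varphi(n,d)\to\Psi(\alpha)$.*
2. *For the triplet question,*
$$\Psi(\alpha)\le\liminf\mathcal E^\circ_\varphi(n,d)\le\limsup\mathcal E^\circ_\varphi(n,d)\le\Big(1+\frac1{4\sqrt\alpha}\Big)\Psi(\alpha).$$
3. *For every non-quadratic question, $\liminf\mathcal E^*_\varphi(n,d)\ge\Psi(\alpha)$, and the inequality is strict whenever $\alpha>1/2$.*

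The deduction is in Appendix G. In particular, fewer than $d/2$ triplets are asymptotically useless in the worst case. With $128d$ triplets, the limiting error is $0.125$ when $\mu$ is known and at most $0.128$ when it is not.

## 5 On Class Prior

Our learner does not need the class prior. Cui et al. assume $\pi_+>1/2$, but this assumption does not avoid Theorem 1. Indeed, the expected error of a fixed learner is continuous in $m$, and a balanced $m$ is the limit of $(1-\delta)m+\delta$ as $\delta\downarrow0$.

The class $\{\pm1\}^{\mathcal X}$ has Rademacher complexity at most $\sqrt{d/n}$, and its zero-one loss extends to a Lipschitz loss. The ordinary excess risk is at least $\mathcal E$. Thus *no* learner satisfies their Theorem 3 with a coefficient that stays bounded over $\pi_+>1/2$. Away from the balanced prior, our construction recovers the square-root rate.

**Theorem 4.** *Fix $\delta\in(0,1]$, and let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. There is a learner that uses only triplets and satisfies*
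$$\limsup\ \sup_{\mu,m:\,|\Delta|\ge\delta}\mathbb E\,\mathcal E(\hat f)\le\frac1{\delta\sqrt\alpha}.$$

Appendix H contains the proof.

## 6 Conclusion

We determined the minimax learning curve for triplet comparisons with a known instance distribution and showed that no yes/no comparison question improves on it. Without knowledge of that distribution, we obtained the same leading constant as $\alpha\to\infty$, although the exact value at finite $\alpha>1/2$ remains open. Our learner searches an exponentially large family. Attaining the curve in polynomial time is a natural next problem.

## A Proof of Lemma 1

If $W=1$, then $F\triangleq2\varphi-1=b_0+\sum_{i<l}b_{il}y_iy_l$, where $b_0^2+\sum_{i<l}b_{il}^2=1$. The linear form $\partial_iF=\sum_{l\ne i}b_{il}y_l$ is nonzero and takes values in $\{0,\pm1\}$. Its maximum is therefore $\sum_l|b_{il}|=1$. Flipping one variable at a maximizer shows that each nonzero $|b_{il}|$ is $1$ or $1/2$.

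Hence the graph of nonzero coefficients consists of isolated edges of weight $1$ and cycles with weights $1/2$. As $\sum b_{il}^2\le1$, it is a single edge, triangle or four-cycle.

An edge gives the pair question. For a triangle, replace $F$ by $-F$ if necessary so that the product of the edge signs is positive. Then $b_{il}=\chi_i\chi_l/2$ for some signs $\chi_i$. Up to order and a global sign, $\chi$ is $(1,-1,1)$ or $(1,1,1)$.

For a four-cycle, $b_0=0$, and a positive product of signs would make $F$ take the value $2$. So one or three edges are negative, and $F\mapsto-F$ exchanges these cases. Direct evaluation verifies the table. ∎

## B Proof of Lemma 2

Consider one observation with the root in position $i$, and condition on a root point with $M=z$. The children's pairs $(M_l,H_l)$ are independent copies of $(M,H)$. Given their points, $g$ is independent of their messages. Put $Y_i\triangleq\sum_{l\ne i}c_{\{i,l\}}H_l$.

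By (1), $\mathbb E[gY_i]$ is affine in $z$ with slope $\mathbb E[Y_i\sum_{l\ne i}c_{\{i,l\}}M_l]$. By calibration, this slope equals
$$\mathbb EY_i^2=q\sum_{l\ne i}c_{\{i,l\}}^2+\Delta^2\sum_{l,l'\ne i,\ l\ne l'}c_{\{i,l\}}c_{\{i,l'\}} .$$
For each question in the table, these slopes sum to $A$. Thus $\sum_i\mathbb E[gY_i]=Az+B$.

Define $V(z)\triangleq\sum_i\mathbb E[g^2Y_i^2]$. Since $1/3\le g^2\le3$, we have $A/3\le V(z)\le3A$. For $k=2,4$, we have $g^2=1$ and so $V=A$.

For $k=3$, write $c_{\{i,l\}}=\chi_i\chi_l/\sqrt3$, so that $\sum_{i<l}\chi_i\chi_l=3\tau$. Here $g^2=1+2g/\sqrt3$. If $l,l'$ are the other two positions, then
$$\mathbb E[g^2\mid\text{points}]=1+\tfrac23\big[\chi_iz(\chi_lM_l+\chi_{l'}M_{l'})+\chi_l\chi_{l'}M_lM_{l'}\big].$$
Expanding $3Y_i^2=(\chi_lH_l+\chi_{l'}H_{l'})^2$ gives
$$\mathbb E[3Y_i^2(\chi_lM_l+\chi_{l'}M_{l'})]=(\chi_l+\chi_{l'})(s+3q\Delta),$$
$$\mathbb E[3Y_i^2\chi_l\chi_{l'}M_lM_{l'}]=2\chi_l\chi_{l'}s\Delta+2q^2 .$$
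Summing over $i$ yields $V(z)=A+\frac29[6\tau z(s+3q\Delta)+6\tau s\Delta+6q^2]$, as stated.

Since the position is uniform, a summand of $S$ has mean $(Az+B)/k$ and second moment $V(z)/k$. Given the point and type, the number of summands is either Poisson with mean $kt$ or exactly $kt$. The variance is $tV(z)$ in the first case and at most $tV(z)$ in the second. ∎

## C Proof of Lemma 3

Within a type, let $\bar m$ and $v\le1$ be the mean and variance of $M$. Let $r$ be the variance of $H'$ within the type, and let $e\triangleq v-r$. Put $w\triangleq\mathbb E\bar m^2$ and $q'\triangleq\mathbb EH'^2$. Then
$$D'=\mathbb Ee,\qquad q'=w+\mathbb Er,\qquad\mathbb E\bar m=\Delta,\qquad\Delta^2\le w .$$

Note that $A\ge4q/3>0$. If $tv=0$, we take $b_T=0$, and $r=0$. Otherwise, let $N$ be the average within the type of the conditional variance in Lemma 2. Since $V$ is affine, $N\le tV(\bar m)$. Least squares gives
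$$b_T=\frac{tAv}{t^2A^2v+N},\qquad r=\frac{t^2A^2v^2}{t^2A^2v+N},\qquad e=\frac{vN}{t^2A^2v+N}.\tag{3}$$
Hence $t^2A^2e^2=Nr(1-r/v)$. With $\psi\triangleq r(1-r)$ and $\theta\triangleq V(\bar m)/A-1$, we obtain
$$tAe^2\le(1+\theta)\psi ,\tag{4}$$
which also holds when $tv=0$. We claim that
$$\mathbb E[\theta\psi]-\mathbb Er^2\le w+\tau\Delta^2+\tfrac16(q-q')_+ .\tag{5}$$

For $k=2,4$, this is immediate from $\theta=\tau=0$. For $k=3$,
$$\theta=\frac23\cdot\frac{q^2+\tau(s\bar m+3q\Delta\bar m+s\Delta)}{q+\tau\Delta^2},\qquad|s|\le q,\qquad\Delta^2\le q .$$
We have $0\le\psi\le\min\{r,1/4\}$ and $q\le\mathbb Er+w+(q-q')_+$. Therefore
$$\tfrac23q\,\mathbb E\psi\le\tfrac23\mathbb Er^2+\tfrac16w+\tfrac16(q-q')_+ .$$
To prove (5), it thus suffices to show that
$$\mathbb E\big[(\theta-\tfrac23q)\psi-\tfrac13r^2\big]\le\tfrac56w+\tau\Delta^2 .\tag{6}$$
In each case below, we bound $\theta-\frac23q$ by $X+Z$ with $X,Z\ge0$. The expression inside the expectation in (6) is then at most
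$$Xr-\tfrac13r^2+\tfrac14Z\le\tfrac34X^2+\tfrac14Z .$$

*Triplet ($\tau=-1/3$).* We use $q/(q-\Delta^2/3)\le1+\Delta^2/(2q)\le3/2$ and $(-\bar m\Delta)_+\le(\bar m-\Delta)^2/4$. These allow the choice
$$X=\tfrac13(|\bar m|+|\Delta|),\qquad Z=\tfrac13\Delta^2+\tfrac14(\bar m-\Delta)^2 .$$
The left side of (6) is at most
$$\frac w3+\frac{\Delta^2}{12}+\frac{w-\Delta^2}{16}\le\frac{5w}{12}\le\frac{5w}6-\frac{\Delta^2}3 .$$

*Unanimity ($\tau=1$).* We use $q/(q+\Delta^2)\le1-\Delta^2/(2q)$ and $2|\bar m\Delta|\le\frac45\bar m^2+\frac54\Delta^2$. These allow the choice
$$X=\tfrac23(|\bar m|+|\Delta|),\qquad Z=\tfrac45\bar m^2+\tfrac{11}{12}\Delta^2 ,$$
and they give $\frac34X^2\le\frac35\bar m^2+\frac34\Delta^2$. The left side of (6) is at most $\frac45w+\frac{47}{48}\Delta^2$. This completes the proof of (5).

Averaging (4) and applying (5), we find
$$2A\,\mathbb E[te^2]\le2(q'+\tau\Delta^2)+\tfrac13(q-q')_+=A'+\tfrac16(A-A')_+ .$$
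On the other hand, Cauchy–Schwarz and (2) give $\mathbb E[(t+u)e^2]\ge\beta D'^2$. Since $e^2\le e$, the hypothesis implies $2\mathbb E[te^2]\ge1+\eta$. Thus
$$(1+\eta)A\le A'+\tfrac16(A-A')_+ .$$
This is impossible if $A'<A$. Hence the last term vanishes, and the lemma follows. ∎

## D Proof of Lemma 4

For all real $z$ and $z'$,
$$|z|-\operatorname{clip}(z')\,z\le\tfrac12+\tfrac12(z-z')^2 .$$
If $|z'|\le1$, the right side minus the left side is $\frac12(|z|-1)^2+\frac12z'^2$. If $|z'|>1$ and $zz'\ge0$, the left side is zero. If $|z'|>1$ and $zz'<0$, clipping $z'$ only decreases the right side, so the first case applies.

Replace $m$ by $-m$ if necessary so that $\operatorname{dist}(h,m)=\|h-m\|$. Substitute $z=m(x)/b$ and $z'=h(x)/b$, multiply by $b/2$, and average over $x$. The claim follows from $\mathcal E(f)\le\frac12(\|m\|_1-\langle f,m\rangle)$. ∎

## E Proof of Theorem 1

Let $m=\kappa\sigma$, where $\sigma$ is uniform among the vectors in $\{\pm1\}^d$ with sum zero. Let $Q$ be the law of the data when $m\equiv0$. Under $Q$, the answer $g$ is independent of the points and has mean $0$ and variance $1$. By (1), one observation has likelihood ratio $1+gG(m(x_1),\dots,m(x_k))$.

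Let $\Lambda_\sigma$ be the likelihood ratio of the whole sample. Take an independent copy $\sigma'$ and put $\omega\triangleq\langle\sigma,\sigma'\rangle$. Both vectors have mean zero, so products of different monomials average to zero. Consequently,
$$\mathbb E_Q[\Lambda_\sigma\Lambda_{\sigma'}]=\Big(1+\sum_Ic_I^2(\kappa^2\omega)^{|I|}\Big)^n\le\exp\big(n(W\kappa^4+(1-W)\kappa^8)\omega^2\big)=e^{\lambda U},$$
where $U\triangleq d^2\omega^2/(2(d+2))$.

The overlap $\omega$ is distributed as the mean of $d/2$ draws without replacement from a balanced population of $d$ signs. Serfling's inequality (1974) states that the mean of $N$ such draws is at least $z>0$ with probability at most $\exp\big(-Nz^2/[2(1-(N-1)/d)]\big)$. Hence $\Pr(U\ge z)\le2e^{-z}$, and
$$\mathbb E[\omega^2e^{\lambda U}]\le\frac{4(d+2)}{d^2}\int_0^\infty(1+\lambda z)e^{-(1-\lambda)z}\,dz\le\frac8{(1-\lambda)^2d}.$$

Let $\Sigma\triangleq\mathbb E_\sigma[\Lambda_\sigma\sigma\sigma^\top]$. Every sign vector $f$ satisfies $f^\top\Sigma f\le d\|\Sigma\|_F$. Thus, for any learner,
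$$\mathbb E\langle\hat f,\sigma\rangle^2=\frac{\mathbb E_Q[\hat f^\top\Sigma\hat f]}{d^2}\le\Big(\frac{\mathbb E_Q\|\Sigma\|_F^2}{d^2}\Big)^{1/2}\le\big(\mathbb E[\omega^2e^{\lambda U}]\big)^{1/2}.$$
Since $\mathcal E(\hat f)=\frac\kappa2(1-|\langle\hat f,\sigma\rangle|)$, Jensen's inequality gives the bound on average over $\sigma$, and hence for some $\sigma$. ∎

## F Proof of Theorem 2

Fix $\beta\in(0,\alpha)$, $\eta>0$ and $\varepsilon\in(0,1/2)$. Let $D_\eta$ be the positive root of $2\beta D^2-2uD=1+\eta$. Then
$$D_\eta\le\sqrt{\frac{1+\eta}{2\beta}}+\frac u\beta .$$
Choose an integer $L\ge1$ with $(1+\eta)^L\varepsilon^2D_\eta^2>4$. All asymptotic bounds below are uniform in $(\mu,m)$. The notation $\tilde O$ hides constants and powers of $\log d$ that depend only on the fixed parameters.

**Step 1: A good message on the tree.** If $\mu$ is known, group the light points by the value of $\lfloor d^{3/2}\mu_j\rfloor$, and obtain $\tilde\mu$ by averaging $\mu$ within each group. There are $\tilde O(\sqrt d)$ groups. The heavy set is unchanged, $|\tilde\mu_j-\mu_j|\le d^{-3/2}$ for all $j$, and $\sum_j|\tilde\mu_j-\mu_j|\le d^{-1/2}$. If $\mu$ is unknown, put $\tilde\mu=\mu$. Consider the tree for $(\tilde\mu,m)$.

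If $\mathbb EM^2\le D_\eta$, the zero message has squared error at most $D_\eta$. Otherwise, define a *seed* $\zeta$ that equals $\operatorname{sign}m$ on the $\lceil\varepsilon d\rceil$ points with the largest values of $\tilde\mu_j|m(j)|$ and is zero elsewhere. Then
$$\mathbb E[M\zeta]\ge\varepsilon\,\mathbb E|M|\ge\varepsilon D_\eta .$$
The message $H^{(0)}\triangleq\mathbb E[M\mid\zeta]$ is calibrated and satisfies $A\ge q\ge\varepsilon^2D_\eta^2$.

Update this message repeatedly. Since $A\le4$ always, Lemma 3 gives a first $\ell\le L$ with
$$\mathbb E(M-H^{(\ell)})^2\le D_\eta .$$
Every update leading to $H^{(\ell)}$ starts from a message with $A\ge\varepsilon^2D_\eta^2$.

**Step 2: A short description.** The slopes in these updates are bounded by a constant. They vanish for heavy types. If $\mu$ is known, then $N\ge tA/3$ in (3), so $0\le b_T\le3$. For a count type with $K\ge1$, we have $0\le b_T\le1/(tA)\le k/A$.

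We retain count types only for $K\le(\log d)^3$, and nodes with larger counts send zero. For the retained types, the intercepts $a_T=\bar m-b_Tt(A\bar m+B)$ are $O((\log d)^3)$.

A *code* consists of:

- a depth of at most $L$;
- a set of at most $d/(\log d)^2$ points declared heavy;
- a seed in $\{0,\pm1\}^d$ with at most $\lceil\varepsilon d\rceil$ nonzero entries;
- three values for $H^{(0)}$ and two coefficients for each type and update, all multiples of $1/d$ of magnitude at most $(\log d)^4$.

When $\mu$ is known, we use the true heavy set and groups. There are $O(d/(\log d)^2)$ types, so everything except the seed has $e^{o(d)}$ possible values. The set $\mathcal C$ of codes therefore satisfies
$$\log|\mathcal C|\le\big(\varepsilon\log(2e/\varepsilon)+o(1)\big)d .$$
Rounding the parameters from Step 1 gives a *good code*. It depends on $(\mu,m)$ but not on the data.

**Step 3: From the tree to the sample.** Reserve the last $n'\triangleq\lfloor(\alpha-\beta)d/2\rfloor$ observations for validation. Use an independent $\mathrm{Poisson}(\beta d)$ number of the others for training. Enough observations are available with probability $1-o(1)$. Up to this event, the training tuples form a Poisson process with intensity $\beta d\mu^{\otimes k}$.

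Given a code and a point $j$, unfold the training data from $j$ to the specified depth. To a light node, attach all observations containing its point, except the one through which it was reached. If the point occurs twice in an observation, use its first position. Heavy nodes are not expanded. Run the coded recursion, and let $h(j)$ be the clipped message of the root.

For the good code and $j\sim\mu$, we couple this unfolding with the tree by breadth-first exploration. The roots agree except with probability $d^{-1/2}$. We declare failure if the two explorations differ, if a light point appears twice, or if an expanded node has more than $(\log d)^3$ observations. Before failure there are $\tilde O(1)$ nodes.

When a light point is expanded, its unrevealed observations are those that contain no previously expanded point. They form a Poisson process independent of the past. Its intensity differs from that in the tree in two ways.

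- Tuples that repeat this point or contain an expanded point have total intensity $\tilde O(1/d)$, since all these points are light.
- Replacing $\mu$ by $\tilde\mu$ changes the intensity by total mass $\tilde O(d^{-1/2})$.

Poisson processes whose intensities differ by total mass $z$ can be coupled to agree with probability at least $1-z$. On agreement, we give them the same answers. In one expansion, a repeated light point has probability $\tilde O(1/d)$. The count is Poisson with mean at most $k\beta(\log d)^2$, so it exceeds $(\log d)^3$ with probability $O(1/d)$. Summing over nodes, the failure probability is $\tilde O(d^{-1/2})$.

When there is no failure, the recursion has bounded depth, $\tilde O(1)$ nodes and coefficients of size $\tilde O(1)$. Rounding therefore changes its output by $\tilde O(1/d)$. Clipping cannot increase the squared error and bounds it by $4$. Hence the good code satisfies
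$$\mathbb E\|h-m\|^2\le D_\eta+o(1).$$

**Step 4: Selection.** Condition on the training data. For a candidate $h$, write $h_i=h(x_i)$ and $\bar h=\mathbb Eh_1$. Expanding $G$ and using the independence of the $k$ labeled instances gives
$$\langle h,m\rangle^2=\begin{cases}\mathbb E[gh_1h_2]&\text{(pair)},\\-\sqrt3\,\mathbb E[gh_1h_2]&\text{(triplet)},\\\sqrt3\,\mathbb E[g(h_1h_2-\bar hh_1+\bar h^2/3)]&\text{(unanimity)},\\\mathbb E[g(2h_1h_2-\bar h^2)]&\text{(quadruple)}.\end{cases}$$
Thus $\langle h,m\rangle^2$ and $\|h\|^2$ are fixed polynomials in the means of the bounded variables $gh_1h_2$, $gh_1$, $g$, $h_1$ and $h_1^2$. Replace these means by validation averages. By Hoeffding's maximal inequality, the expected largest error over all codes is at most $C\xi$, where $\xi\triangleq\sqrt{\log(2|\mathcal C|)/n'}$ and $C$ is an absolute constant.

Estimate $|\langle h,m\rangle|$ by the square root of the positive part of the estimate of its square. Let $\hat h$ minimize the resulting estimate of
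$$\|h\|^2-2|\langle h,m\rangle|=\operatorname{dist}(h,m)^2-\|m\|^2 .$$
Using $|\sqrt z-\sqrt{z'}|\le\sqrt{|z-z'|}$ and comparing with the good code, we get
$$\mathbb E\operatorname{dist}(\hat h,m)^2\le D_\eta+C'(\xi+\sqrt\xi)+o(1)$$
for an absolute constant $C'$. Moreover, $\limsup\xi^2\le2\varepsilon\log(2e/\varepsilon)/(\alpha-\beta)$. The theorem follows by first taking $\beta$ close to $\alpha$ and $\eta$ small, and then taking $\varepsilon$ small. ∎

## G Proof of Theorem 3

We apply Theorem 1, discarding one point if $d$ is odd. If $\alpha\le1/2$, every $\kappa<1$ is admissible for large $d$. Since $\mathcal E\le1/2$, all the minimax errors then tend to $1/2$.

Suppose that $\alpha>1/2$, and let $\kappa_*\in(0,1)$ solve
$$2\alpha\big(W\kappa_*^4+(1-W)\kappa_*^8\big)=1 .$$
Letting $\kappa\uparrow\kappa_*$ gives $\liminf\mathcal E^*_\varphi\ge\kappa_*/2$. This equals $\Psi(\alpha)$ if $W=1$. It is strictly larger if $W<1$, because $\kappa_*^8<\kappa_*^4$.

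For the upper bounds, apply Lemma 4 to the estimator of Theorem 2 with $b^2=(2\alpha)^{-1/2}+u/\alpha$, and let $\gamma\downarrow0$. The limiting error is at most $b/2$. For $u=0$, this is $\Psi(\alpha)$. For $u=1/3$, it is
$$\Psi(\alpha)\sqrt{1+\frac{\sqrt2}{3\sqrt\alpha}}\le\Psi(\alpha)\Big(1+\frac1{4\sqrt\alpha}\Big).\qquad∎$$

## H Proof of Theorem 4

Replace Step 1 of Appendix F by a single update of the calibrated message $H^{(0)}\equiv\Delta$. For this message, $A=4\Delta^2/3\ge4\delta^2/3$. By (3) and $V\le3A$, we have $te\le3/A$. Since $e\le1$ and $u=1/3$, it follows that $(t+u)e\le3/\delta^2$. Inequality (2) now gives $D'\le3/(\beta\delta^2)$.

Steps 2–4 apply with this bound in place of $D_\eta$. For $\beta$ close to $\alpha$ and small $\varepsilon$, they give a limiting squared error of at most $4/(\alpha\delta^2)$. Lemma 4 with $b=2/(\delta\sqrt\alpha)$ completes the proof. ∎
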